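# Which Causal Quantities Can Be Defined Without Counterfactuals?

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal quantity defined through an influence diagram should not depend on which auxiliary variables the diagram happens to contain. We determine all analytic quantities with this property, under general graphical assumptions about hidden common causes and hidden mediators. They are the functions of one explicit family of probabilities, indexed by the lifts of the confounding graph. All of them can be measured by experiments on the variables of interest if and only if this graph is chordal and each of its triangles may have a common cause. In every other case there are infinitely many independent parameters that are well defined but cannot be measured in this way. As an application we obtain a complete graphical criterion for standardized and natural direct effects to be well defined.

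## 1 INTRODUCTION

In the decision-theoretic approach to causality (Dawid, 2002), a causal model consists of conditional distributions that stay the same across regimes. It contains no counterfactual variables. Instead, many parameters are defined with the help of auxiliary variables that are of no interest in themselves. Two investigators may choose these differently and both be right about the system, so we need to know for which parameters they must agree.

Didelez, Dawid & Geneletti (2006) define the natural direct effect of Pearl (2001) in this way, by drawing the mediator at random within strata of a covariate $W$. They argue, in reply to Robins (2003), that the effect is thereby expressed through interventions. They close by asking how far the sensitivity of such concepts to the underlying DAG can be clarified and removed.

Answers are known for particular parameters. Geneletti & Dawid (2011) show that the effect of a binary treatment on the treated is the same for all sufficient covariates. Lok (2016) shows that two covariate sets give the same organic direct effect if neither is a common cause of mediator and outcome given the other. The examples of Robins & Richardson (2010) show that agreement can fail without such a condition.

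There are also structural results. Evans (2016) and Ansanelli, Wolfe & Spekkens (2024) determine which hidden-variable graphs are interchangeable, but not which parameters are. For two stages joined by one hidden variable, descriptions with the same input–output behaviour are linked by local changes of that variable (Houghton-Larsen, 2021; Stein & Széles, 2024, Proposition 33). We know of no classification for overlapping hidden causes.

We give such a classification here. It shows that being well defined and being expressible through interventions are different properties, and it identifies the graphs on which they coincide. The probabilities that appear are those of certain non-fanout inflations, which Wolfe, Spekkens & Fritz (2019) introduced for testing causal structures. Our main theorem says that there are no other analytic invariants. Its proof uses the expansion into homomorphism densities from graph limit theory (cf. Diao et al., 2015). The result is analogous to the description of matrix invariants by traces (Procesi, 1976).

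The paper is organized as follows. Section 2 makes precise when two diagrams describe the same system, and Section 3 classifies the quantities on which they must agree. Section 4 asks which of these are determined by experiments, and what happens when numerical cancellations are admitted. Section 5 applies the results to direct and indirect effects. Section 6 is a discussion.

## 2 PRELIMINARIES

All variables have finitely many states. We fix *named* variables $A_1,\dots,A_n$, where $A_i$ has state space $\Omega_i$ with $|\Omega_i|\ge2$, and put $\kappa_i=1/|\Omega_i|$. All other variables are *auxiliary*.

### 2.1 DESCRIPTIONS

The background assumptions, fixed throughout, have three parts:

1. A DAG $G$ on $\{1,\dots,n\}$.
2. A family of subsets of $\{1,\dots,n\}$, called *faces*, which contains the singletons and is closed under taking subsets. Faces are the sets that may have an auxiliary common cause.
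3. For each $j$, a partition of the children of $j$ into faces, called the *bundles* of $j$. A hidden mediator of the effect of $A_j$ may act within one bundle only.

The first two parts form an mDAG (Evans, 2016). The *confounding graph* $H$ joins distinct $i,i'$ whenever $\{i,i'\}$ is a face.

Consider a DAG on the named variables and finitely many auxiliary ones, with a conditional probability table at each node. The *reach* $R(L)$ of an auxiliary variable $L$ is the set of $i$ for which there is a directed path from $L$ to $A_i$ with no named interior node. We call the diagram a *description* if:

- the tables of the named variables are strictly positive;
- the arrows between named variables belong to $G$;
- each $R(L)$ is a face;
- whenever $A_j\to L$, the set $R(L)$ is empty or lies in a bundle of $j$.

Interventions replace tables in the usual way, so we do not draw the regime indicators. A *quantity* is any real function $\theta$ of descriptions.

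**Example 1:** Let $G$ have arrows $X\to Z$, $X\to Y$ and $Z\to Y$, and let the maximal faces be $\{X\}$ and $\{Z,Y\}$. A description with one covariate $W$ acting on $Z$ and $Y$ yields the natural direct effect

$$\sum_{w,z}p(w)\,p(z|x^*,w)\,[E(Y|x,z,w)-E(Y|x^*,z,w)]. \tag{1}$$

If $\{Z,Y\}$ is a bundle of $X$, a description may also contain a side effect of $X$ that acts on both $Z$ and $Y$.

### 2.2 EQUIVALENT DESCRIPTIONS

The following steps leave the distribution of the remaining variables unchanged under every intervention on them.

- **(S0)** Delete an arrow that the table at its head does not use.
- **(S1)** Sum out an auxiliary variable with at most one child.
- **(S2)** Substitute away an auxiliary variable that is a function of its parents.

In (S1) and (S2) the children inherit the parents of the removed variable. Two descriptions are *equivalent* if they are linked by a finite chain of descriptions in which each link is one of these steps or its reverse. A quantity is *insensitive* if it takes the same value on equivalent descriptions.

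The steps include recoding. If the tables use $L$ only through $\pi(L)$, we can insert $\pi(L)$ by reversing (S2) and then sum out $L$.

A description is *standard* if it has all arrows of $G$ and its auxiliary variables are independent root covariates $W_F$, one for each maximal face $F$, with positive probabilities and children $A_i$, $i\in F$. We write its named tables as $k_i(a|u,w)$, where $u\in\Omega_{\mathrm{pa}(i)}$ and $w=(w_F)_{F\ni i}$.

**Lemma 1:** *Every description is equivalent to a standard one. In the reduction, an auxiliary root may be merged into $W_F$ for any maximal face $F$ containing its reach.*

*Proof.* This is the reduction of Evans (2016), carried out by our steps. Remove the variables with empty reach by (S1). Write each remaining auxiliary variable as a function of its parents and a new root with positive probabilities, which reverses (S1). Then substitute the variable away. Only roots remain.

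Assign each root to a maximal face containing its reach, and let $W_F$ be the vector of roots assigned to $F$. After adding unused arrows, reverse (S2) so that the named variables read these roots through $W_F$. Each old root now has one child and can be summed out. ∎

A quantity is *analytic* if, for each choice of covariate state spaces, it is a real-analytic function of the tables of a standard description. This covers polynomial formulae such as (1), as well as risk ratios, log odds ratios and entropies.

For $0\le t\le1$, let $D^t$ be obtained from $D$ by replacing each named table $k_i$ by $(1-t)\kappa_i+tk_i$. This operation commutes with the three steps, so it preserves equivalence. If $\theta$ is analytic and $D$ is standard, then $t\mapsto\theta(D^t)$ is analytic on an open interval containing $[0,1]$.

### 2.3 REGIMES

The *regime law* is the family of distributions obtained by setting any subset of the named variables to fixed values. In a standard description it consists of the probabilities

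$$E\prod_{i\in S}k_i(a_i|a_{\mathrm{pa}(i)},W), \tag{2}$$

where $S$ is the set of variables left alone.

A *split regime* is more powerful. It assigns a value of $A_j$ to each bundle of each $j$. Every arrow out of $A_j$ transmits the value assigned to the bundle to which it leads, while $A_j$ itself is still generated and recorded. The *split law* is the family of resulting distributions. In a standard description it is

$$E\prod_{i=1}^n k_i(a_i|u_i,W), \tag{3}$$

where $u_i$ lists the values sent to $i$.

With one bundle per variable, (3) is a single-world distribution with all nodes split (Richardson & Robins, 2013). With singleton bundles it covers edge interventions (Shpitser & Tchetgen Tchetgen, 2016), such as an ideal placebo trial. Choosing the transmitted values at random, or in the light of values recorded earlier, gives no further information, since it only multiplies (3) by known factors. We call a quantity *experimental* if it is a function of the split law.

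## 3 INSENSITIVE QUANTITIES

### 3.1 LIFTS

Consider a finite graph $\Gamma$ in which each vertex $v$ carries an *index* $i_v$, an *input* $u_v\in\Omega_{\mathrm{pa}(i_v)}$ and an *outcome* $a_v\in\Omega_{i_v}$. The part of $\Gamma$ *over* a set $S$ is the subgraph induced by the vertices with index in $S$. We call $\Gamma$ a *lift* if:

- **(L1)** Adjacent vertices have indices adjacent in $H$, and over each face every connected component of $\Gamma$ is complete.
- **(L2)** If $v,v'$ are adjacent and their indices lie in the same bundle of $j$, then $u_v(j)=u_{v'}(j)$.

By (L1), a component over a face contains each index at most once. Induced subgraphs of lifts are lifts.

Given a description, build a network with a copy of $A_{i_v}$ for each vertex $v$, and a copy of each auxiliary $L$ for each component of $\Gamma$ over $R(L)$. Each copy has the table of its original. For an auxiliary parent, it reads the copy whose component contains its own vertices. For a named parent $A_j$, it uses the constant $u_v(j)$, where $v$ is any of its vertices. This is unambiguous by (L1) and (L2).

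The *lift probability* $t_\Gamma$ is the probability that every vertex $v$ shows the outcome $a_v$. One can think of an experiment in which auxiliary causes are rerouted between subjects, with no cause serving two copies of the same variable. In a standard description,

$$t_\Gamma=E\prod_v k_{i_v}(a_v|u_v,W^v), \tag{4}$$

where each component over a maximal face $F$ has its own independent copy of $W_F$, and $W^v$ collects the copies belonging to $v$.

**Example 2:** Let $G$ have arrows $X\to Z$, $X\to Y$, $Z\to Y$ and $V\to Y$, with singleton bundles and maximal faces $\{X\},\{V,Z\},\{V,Y\},\{Z,Y\}$. Apart from single vertices, the connected lifts are the paths that wind around the triangle $VZY$ and the cycles that do so a whole number of times. If $\{V,Z,Y\}$ were a face, only vertices, edges and the triangle itself would remain.

**Lemma 2:** *Every $t_\Gamma$ is insensitive.*

*Proof.* Steps (S1) and (S2) do not change the reach of any remaining variable. In (S1), a childless $L$ has no copies. If $L$ has one child, its copies correspond one-to-one to those of that child, and each can be summed out. In (S2), each copy of $L$ can be substituted away. In both cases the result is the network of the simplified description.

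Step (S0) may shrink some reaches. Components over a face are complete, so the components over a smaller reach are the non-empty restrictions of the old ones. The new network is therefore the old one without the unused arrows and without the copies that no longer have a named descendant. ∎

The split law is the case $\Gamma=H$, so it is insensitive too.

### 3.2 COMPLETENESS

Put $y_i=k_i-\kappa_i$, and fix a *reference state* in each $\Omega_i$. The entries $y_i(a|u,w)$ with $a$ not the reference state are free coordinates, and the entry at the reference state is minus their sum.

Let $m_\Gamma$ be (4) with $y$ in place of $k$. Call a lift *reduced* if none of its outcomes is a reference state. Expanding the products shows that each $m_\Gamma$ is a linear combination of lift probabilities. Conversely, each lift probability is a polynomial in the $m_\Gamma$ of connected reduced lifts.

**Theorem 1:**

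*(i) An analytic quantity is insensitive if and only if it is determined by the lift probabilities.*

*(ii) Let $\Gamma_1,\dots,\Gamma_r$ be non-isomorphic connected reduced lifts. There is a continuous $r$-parameter family of standard descriptions, with fixed state spaces, that $(m_{\Gamma_1},\dots,m_{\Gamma_r})$ maps homeomorphically onto an open subset of $\mathbb R^r$.*

Thus the connected reduced lifts give a complete list of invariants, and none of them is redundant. We prove (i) here and (ii) in Section 3.3. One direction of (i) is Lemma 2. For the other, let $\theta$ be analytic and insensitive.

*Step 1: Taylor terms.* For standard $D$, write $\theta(D^t)=\sum_d\theta_d(D)\,t^d$ near $t=0$. Each $\theta_d$ takes the same value on equivalent standard descriptions. It is a homogeneous polynomial of degree $d$ in the free coordinates, and it is continuous in the covariate probabilities.

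The term $\theta_0$ is constant, because all descriptions with uniform named tables are equivalent. Fix $d\ge1$. A polynomial identity that holds for small $y$ holds for all $y$, so positivity places no restriction on the comparisons below.

*Step 2: expansion in patterns.* A *pattern* $P$ of size $d$ has $d$ vertices, labelled as in a reduced lift. For each maximal face $F$ it also has an arbitrary partition of the vertices over $F$ into *$F$-blocks*. Put

$$m_P=E\prod_v y_{i_v}(a_v|u_v,W^v),$$

with an independent copy of $W_F$ for each $F$-block. A reduced lift is a pattern whose $F$-blocks are its components over $F$.

Suppose first that all covariates are uniform on $N\ge d$ states. A monomial of degree $d$ in $y$ defines a pattern: its factors are the vertices, and two factors share an $F$-block when they have the same value of $w_F$. This identifies the orbits of monomials under permutations of covariate states with the isomorphism classes of patterns of size $d$.

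Moreover, $m_P$ is a positive multiple of the orbit sum for $P$, plus multiples of orbit sums for patterns with fewer blocks. By triangularity, the $m_P$ form a basis of the permutation-invariant homogeneous polynomials of degree $d$. Permuting states gives an equivalent description, so

$$\theta_d=\sum_P c_P\,m_P \tag{5}$$

with unique coefficients.

If $N$ is a multiple of $d$, tables that depend only on the states modulo $d$ give a description equivalent to one with $d$ states, with the same $m_P$. Hence the coefficients for $N$ equal those for $d$. Any covariates with rational probabilities arise by recoding uniform ones on such an $N$. By continuity, (5) holds for all standard descriptions.

*Step 3: three tests.* Start from covariates that are uniform on $N\ge d$ states. Let $I$ consist of one or two elements of a maximal face $F$. Append an independent fair sign $C$ to $W_F$. For $l\in I$, replace $y_l$ by $y_l+Cz_l$, where $z_l$ is a new array with the same arguments as $y_l$.

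The signs attached to different $F$-blocks are independent and have mean zero. The part of $m_P$ that is quadratic in $z$ is therefore a sum over the pairs $\{v,v'\}$ that lie over $I$ and share an $F$-block. The summand is the *marked* moment $m_{P;v,v'}$, in which $z$ replaces $y$ at $v$ and $v'$.

Marks are merely additional labels, so by Step 2 the moments of non-isomorphic marked patterns are linearly independent. A marked pattern also determines its unmarked pattern. For $v,v'$ over $I$ we conclude:

> $(*)$ The coefficient of $m_{P;v,v'}$ in $\theta_d$ is a positive multiple of $c_P$ if $v,v'$ share an $F$-block, and is zero otherwise.

Now let $c_P\neq0$. We apply $(*)$ three times.

**(a)** *No block of $P$ contains two vertices with the same index.* Take $I=\{i\}$. By Lemma 1 we may treat $C$ as a separate root. Its only child is $A_i$, so it can be summed out, and $\theta_d$ cannot depend on $z$.

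**(b)** *If $v,v'$ lie over both $F$ and $F'$ and share an $F$-block, then they share an $F'$-block.* Take $I=\{i_v,i_{v'}\}$. Appending $C$ to $W_F$ or to $W_{F'}$ gives equivalent descriptions, by Lemma 1. The two coefficients of $m_{P;v,v'}$ must therefore agree.

**(c)** *If $v,v'$ share a block and their indices lie in the same bundle of $j$, then $u_v(j)=u_{v'}(j)$.* Take $I=\{i_v,i_{v'}\}$ and $b=u_v(j)$. Let the two named variables read the sign through an auxiliary variable $L$ with parents $C$ and $A_j$. This is allowed because $I$ lies in a bundle of $j$.

Consider two versions. In the first, $L=C$. In the second, $L=-C$ when $A_j=b$ and $L=C$ otherwise. Summing out $C$ makes $L$ a fair sign regardless of $A_j$ in both versions, so they are equivalent.

Substituting $L$ away instead shows that $\theta_d$ is unchanged when we negate all entries $z_l(a|u,w)$ with $u(j)=b$. If $u_{v'}(j)\ne b$, this operation negates $m_{P;v,v'}$. Its coefficient would then be zero, contradicting $(*)$.

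*Step 4: conclusion.* Join two vertices of $P$ if they share some block. By (a) and (b), the components over a maximal face $F$ are exactly the $F$-blocks, and (L1) holds. By (c), (L2) holds. So every pattern in (5) with $c_P\ne0$ is a lift, and $\theta_d$ is a linear combination of lift probabilities.

Let $D_0,D_1$ have the same lift probabilities. By Lemmas 1 and 2 we may assume that they are standard. Then $\theta(D_0^t)$ and $\theta(D_1^t)$ have the same Taylor series at $t=0$. By analyticity they agree at $t=1$. ∎

### 3.3 INDEPENDENCE

The proof of (ii) adapts an idea of Erdős, Lovász & Spencer (1979). Take uniform covariates on sufficiently many states. By Step 2 and homogeneity, the polynomials $m_{\Gamma_l}$ are linearly independent. Hence there are arrays $y^{(1)},\dots,y^{(r)}$ for which the matrix $\big(m_{\Gamma_l}(y^{(s)})\big)_{l,s}$ is non-singular. A common rescaling makes the arrays as small as we wish.

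Append to each $W_F$ an independent label, uniform on $\{1,\dots,r\}$. Let $y_i=\tau_sy_i^{(s)}$ if all covariates of $A_i$ carry the label $s$, and let $y_i=0$ if their labels differ. In a connected lift, the product over the vertices vanishes unless all blocks carry the same label. If $\Gamma_l$ has $d_l$ vertices and $b_l$ blocks in total, then

$$m_{\Gamma_l}=r^{-b_l}\sum_{s=1}^r\tau_s^{\,d_l}\,m_{\Gamma_l}(y^{(s)}).$$

The Jacobian with respect to $\tau$ is non-singular at $\tau=(1,\dots,1)$. The inverse function theorem gives (ii). ∎

## 4 EXPERIMENTAL IDENTIFICATION

### 4.1 GRAPHICAL CRITERION

Call a lift *plain* if its indices are distinct and two vertices are adjacent whenever their indices are adjacent in $H$. By (L2), the inputs of a plain lift extend to a split regime, so its probability is a marginal of (3). Conversely, expanding (3) shows that the split law is a polynomial in the moments of the finitely many plain connected reduced lifts.

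We obtain a test that applies to any formula built from pattern moments.

**Corollary 1:** *Let $\theta=\sum_Pc_Pm_P$ be a finite sum over non-isomorphic patterns with non-zero coefficients. It takes the same value on equivalent standard descriptions if and only if every $P$ is a lift. In that case it is experimental if and only if every component of every $P$ is plain.*

*Proof.* The first claim follows from Lemma 2 and Steps 2–4. For the second, note that $m_P$ is the product of the moments of the components of $P$. So $\theta$ is a polynomial in the moments of connected lifts, with one monomial for each $P$.

If all components are plain, $\theta$ is experimental. Otherwise this polynomial involves a non-plain moment. Apply Theorem 1(ii) to the components that occur, together with all plain connected reduced lifts. We can then change $\theta$ while holding every plain moment, and hence the split law, fixed. ∎

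Recall that a graph is *chordal* if it has no induced cycle of length four or more.

**Theorem 2:** *The following are equivalent.*

*(i) Every insensitive analytic quantity is experimental.*

*(ii) Some finite list of insensitive analytic quantities determines all the others.*

*(iii) The graph $H$ is chordal and every triangle of $H$ is a face.*

*Proof.* Clearly (i) implies (ii), since the split law has finitely many entries.

Suppose (iii) fails. Then $H$ has an induced cycle that meets every face in at most a vertex or an edge. For each $k\ge1$, take the cycle that winds $k$ times around it, with inputs drawn from one fixed assignment and with non-reference outcomes. These are infinitely many non-isomorphic connected reduced lifts.

If $r$ quantities were as in (ii), they would determine the moments of $r+1$ of these lifts. By Theorem 1(ii) they would then map an open subset of $\mathbb R^{r+1}$ continuously and injectively into $\mathbb R^r$. This is impossible by invariance of domain, so (ii) implies (iii).

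Finally assume (iii). By Theorem 1(i) it suffices to show that every connected lift is plain. If one is not, it has two distinct non-adjacent vertices whose indices are equal or adjacent in $H$. Choose such a pair at minimal distance, and a shortest path $v_0,\dots,v_q$ between them, where $q\ge2$. By minimality, all other non-consecutive pairs on the path have distinct, non-adjacent indices. There are three cases.

- If $q=2$, the three indices form an edge or a triangle of $H$, and hence a face. By (L1), $v_0$ and $v_2$ are adjacent, a contradiction.
- If $q\ge3$ and the end indices are equal, then $v_0$ and $v_{q-1}$ have adjacent indices, contradicting minimality.
- If $q\ge3$ and the end indices are adjacent, the indices form an induced cycle of length at least four, contradicting chordality. ∎

Two common readings of a graph with bidirected edges are worth noting. If each bidirected edge stands for its own hidden cause, (iii) says that these edges form a forest. If every bidirected clique may have a hidden cause, (iii) is chordality. The criterion involves neither the directed edges nor the bundles.

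### 4.2 NUMERICAL VALIDITY

Steps (S0)–(S2) rely on the graph and on functional relations only. The decision-theoretic semantics are more liberal, since they accept a diagram whenever its independences hold, even by cancellation.

Call $D$ a *valid margin* of $D'$ if its variables are among those of $D'$ and, whenever any of its variables are set to fixed values, the remaining ones have the same distribution in both. This includes the case of no intervention. Call $\theta$ *strongly insensitive* if $\theta(D)=\theta(D')$ for all such pairs. Each of our steps produces a valid margin, so a strongly insensitive quantity is insensitive.

**Theorem 3:** *Under any background assumptions, an analytic quantity is strongly insensitive if and only if it is determined by the regime law. Moreover, if standard descriptions $D_0,D_1$ have the same regime law, then for all small $t>0$ both $D_0^t$ and $D_1^t$ are valid margins of a single description.*

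*Proof.* We prove the second statement first. Fix an assignment $a$ of the named variables. In the commutative ring generated over $\mathbb R$ by symbols $\xi_1,\dots,\xi_n$ with $\xi_i^2=0$, put

$$M_y(\xi)=E\prod_i\big[1+\xi_i\,y_i(a_i|a_{\mathrm{pa}(i)},W)\big].$$

Its coefficients and the probabilities (2) determine each other by a triangular transformation. Hence the arrays $y^{(0)},y^{(1)}$ of $D_0,D_1$ have the same $M$, for every $a$. Because $\xi_i^2=0$, arrays driven by independent covariates satisfy $M_{y+y'}=M_yM_{y'}$.

For each $\lambda\in\{-1,1\}^n$ other than $(1,\dots,1)$, take a fresh independent copy of the covariates of $D_0$ and form the array $(\lambda_iy_i^{(0)})_i$. Let $\bar y$ be the sum of these arrays. Then

$$M_{y^{(0)}+\bar y}(\xi)=\prod_{\lambda\in\{-1,1\}^n}M_{y^{(0)}}(\lambda_1\xi_1,\dots,\lambda_n\xi_n).$$

The right side is multilinear in $\xi$, has constant term one, and is unchanged by negating any $\xi_i$. It therefore equals $1$. It follows that $M_{y^{(1)}+\bar y}=1$ as well.

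Let $D^*$ contain all these covariates, mutually independent, and have the named tables $\kappa_i+t\,(y_i^{(0)}+y_i^{(1)}+\bar y_i)$. These are positive for small $t$, and every covariate acts within a face. So $D^*$ is a description.

Fix the covariates of $D_0$ and average a product as in (2) over all other covariates. Every term containing a factor $y_i^{(1)}+\bar y_i$ vanishes, which leaves the corresponding product for $D_0^t$. The covariates of $D_0$ are independent roots, so setting them has the same effect as conditioning on them. Thus $D_0^t$ is a valid margin of $D^*$. The same argument applies to $D_1^t$.

For the first statement, let $\theta$ be analytic and strongly insensitive, and take two descriptions with the same regime law. By Lemma 1 we may assume they are standard. Then $\theta(D_0^t)=\theta(D_1^t)$ for small $t>0$, and by analyticity also for $t=1$. The converse holds because a valid margin has the same regime law. ∎

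**Example 1 ctd.:** The following cancellation is of the kind given by Robins & Richardson (2010). Let $W$ be a fair sign, let $X$ be a fair coin, and let $Z,Y\in\{0,1\}$ with

$$p(Z=1|x^*,w)=\tfrac12+\tfrac w4,\qquad p(Y=1|x,z,w)=\tfrac12+\tfrac{(2z-1)w}4.$$

Let $Z$ under $x$ and $Y$ under $x^*$ be fair coins. The description with three independent coins and no $W$ is a valid margin. Formula (1) gives $1/8$ with $W$ and $0$ without it, so the natural direct effect is not strongly insensitive.

## 5 DIRECT / INDIRECT EFFECTS

We now return to the regimes of Didelez et al. (2006). Let $X$ be an ancestor of $Z$, let $Z$ be an ancestor of a numerical response $Y$, and let $x\neq x^*$. Choose a family $\mathcal W$ of maximal faces, and in a standard description put $W=(W_F)_{F\in\mathcal W}$.

Their regime $d_{W,x^*}$ draws $Z$ from its distribution given $W$ when $X$ is set to $x^*$. The associated standardized direct effect is

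$$DE_{\mathcal W}=E(Y;\sigma_X=s_x,\sigma_Z=d_{W,x^*})-E(Y;\sigma_X=s_{x^*},\sigma_Z=d_{W,x^*}),$$

where $\sigma_X=s_x$ sets $X$ to $x$. We call it *well defined* if it takes the same value on equivalent standard descriptions.

Think of $Z$ as supplied by a donor who shares $W$ with the recipient. Define two sets of named variables:

- $\mathcal D$ consists of $Z$ and the variables with a directed path to $Z$ that avoids $X$.
- $\mathcal R$ consists of $Y$ and the variables with a directed path to $Y$ that avoids $X$ and $Z$.

We assume that $X$ has a child in $\mathcal R$, since otherwise $DE_{\mathcal W}=0$.

On the disjoint union of $\mathcal D$ and $\mathcal R$, let the vertices over $F$ form one block if $F\in\mathcal W$. Otherwise let them form a donor block and a recipient block. The *donor graph* joins vertices that share a block.

**Theorem 4:** *$DE_{\mathcal W}$ is well defined if and only if, for all $F\in\mathcal W$, $i\in F\cap\mathcal D$ and $i'\in F\cap\mathcal R$:*

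1. *$i\ne i'$;*
2. *every maximal face containing $i$ and $i'$ belongs to $\mathcal W$;*
3. *$i$ and $i'$ do not lie in a common bundle of $X$ or of a variable in $\mathcal D\cap\mathcal R$.*

*In that case it is experimental if and only if every component of the donor graph is plain.*

*Proof.* The first mean in $DE_{\mathcal W}$ is

$$\sum_{a,a'}a'_Y\;E\Big[\prod_{i\in\mathcal D}k_i(a_i|a_{\mathrm{pa}(i)},\cdot)\prod_{i\in\mathcal R}k_i(a'_i|a'_{\mathrm{pa}(i)},\cdot)\Big]. \tag{6}$$

Here $a_X=x^*$, $a'_X=x$ and $a'_Z=a_Z$, and covariates are shared according to the blocks above. The second mean has $a'_X=x^*$ instead.

A common parent of a donor vertex and a recipient vertex is either $X$ or a variable in $\mathcal D\cap\mathcal R$. Hence conditions 1–3 give properties (a)–(c) of Section 3.2, and every expectation in (6) is a lift probability. This proves sufficiency in both assertions.

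For necessity we use Corollary 1. The part of (6) of highest degree is obtained by replacing $k$ with $y$. Choose $(a,a')$ with no reference values outside $X$, with one exception: if condition 3 fails through some $j\in\mathcal D\cap\mathcal R$, let $a'_j$ be the reference state for one such $j$. Write this term in free coordinates, and let $P$ be one of the resulting patterns.

We claim that $c_P\ne0$. The value of every vertex other than $Y$ appears in the input of one of its children. So in every term of (6) that contributes to $P$, the number of these vertices at their reference state is the same. It is zero in general. In the exceptional case it is one, because only $j$ has its reference state among the inputs, and the inputs show both a reference and a non-reference value of $j$.

All contributions therefore carry the same sign. Summing over $a'_Y$ multiplies each by the same non-zero number, namely the outcome at $Y$ in $P$ minus the reference value of $Y$. The second mean cannot cancel $P$, because $P$ has an input $X=x$. This proves the claim.

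If one of conditions 1–3 fails, $P$ violates (a), (b) or (c), so it is not a lift. If all three hold, $P$ is a lift whose graph is the donor graph. Corollary 1 gives both conclusions. ∎

**Example 1 ctd.:** More generally, suppose $\mathcal D\cap\mathcal R=\emptyset$ and $\mathcal W$ contains all maximal faces. Then $DE_{\mathcal W}$ is the natural direct effect. It is well defined exactly when no bundle of $X$ meets both $\mathcal D$ and $\mathcal R$, and it is then experimental. The same holds for the natural indirect effect, which is the total effect minus $DE_{\mathcal W}$. This is a counterfactual-free counterpart of the recanting witness criterion (Avin, Shpitser & Pearl, 2005).

**Example 2 ctd.:** Here $\mathcal D=\{Z\}$ and $\mathcal R=\{V,Y\}$, and every choice of $\mathcal W$ is well defined. For $\mathcal W=\{\{V,Z\}\}$, the donor graph is the path $Z-V-Y$, which is not plain. Standardizing within strata of the common cause of $V$ and $Z$ thus gives a direct effect on which all equivalent descriptions agree. Yet no experiment on $X,V,Z,Y$ determines it.

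**Example 3:** Let a named variable $V$ be a child of $X$ and a parent of $Z$ and $Y$, so that $V\in\mathcal D\cap\mathcal R$. Condition 1 fails as soon as a face in $\mathcal W$ contains $V$. The covariate-conditional interventional direct effect of VanderWeele, Vansteelandt & Robins (2014) is therefore not well defined in our sense when the covariates may affect $V$. It can change when a predictor of $V$ alone is added. The marginal version, $\mathcal W=\emptyset$, is always well defined and experimental.

## 6 DISCUSSION

For analytic quantities, the question raised by Didelez et al. (2006) now has an answer under both notions of a change of diagram. If numerical cancellations count as valid, sensitivity can be removed only for functions of the ordinary intervention distributions. If only structural changes count, the definable quantities are exactly the functions of the lift probabilities. These include natural direct effects under the conditions of Theorem 4, and no joint distribution of counterfactuals is needed to obtain them.

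It is tempting to think that a quantity which does not depend on the choice of auxiliary variables must be expressible through interventions on the named ones. Theorem 2 shows that this holds precisely for chordal confounding graphs whose triangles are faces. In every other case, infinitely many independent parameters lie beyond such experiments. Learning them requires access to the auxiliary causes themselves, or further assumptions.

Our proofs use finite state spaces, positive tables for the named variables, and analyticity. The last assumption carries the argument from weak dependence to arbitrary dependence. We do not know whether continuity would suffice in Theorems 1–3.
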